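# Multiperiod Portfolio Choice with Unknown Mean and Covariance: Exact Asymptotic Logarithmic Regret with Many Assets

Claude

*Autonomous unpublished manuscript*

We study an investor who rebalances repeatedly among $n$ risky assets with i.i.d. normal returns and knows neither their mean nor their covariance. Regret is the expected logarithm of the ratio of an informed benchmark's terminal wealth to the investor's. We assume that the maximal Sharpe ratio is bounded, that the sample and the horizon are proportional to $n$, and that the covariance is unrestricted or has eigenvalue bounds that widen without limit. We determine the limiting minimax regret per asset over all policies. It is the value of a concave variational problem in one scalar function. A concave program whose size does not grow with $n$ yields a policy and an endogenous prior that are optimal to any prescribed accuracy. The prior describes a chain of Bayesian regressions, and the policy combines nested sample Markowitz portfolios. For a logarithmic benchmark and a final date beyond $n$, every policy that is invariant under repackaging of the assets is suboptimal at leading order. So is every policy that stays out of the market for a nonnegligible period while waiting for $n$ observations.

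*Key words:* parameter uncertainty; learning; relative regret; multiperiod portfolio selection; least favorable prior; high-dimensional asymptotics

## 1. Introduction

Consider an investor who follows several hundred assets and will trade them for several hundred months. The mean and covariance of returns are constant but unknown. Data accumulate as the investor trades, but there are never enough for estimation error to become negligible. How much wealth must be given up relative to someone who knows the parameters, and what learning model keeps this loss as small as possible?

Lim et al. (2012) pose the single-period version of this question in terms of relative regret. They show that the optimal investor is Bayesian, with a prior that solves a dual problem. They leave open whether the dual can be solved efficiently, and they defer the multiperiod case. Their example has two assets, three candidate means, and a known covariance.

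In this paper, we address both questions when wealths are compared logarithmically and the number of assets is proportional to the number of observations. The investor is given a bound on the Sharpe ratio and, in the limit, no restriction on the covariance. Theorem 1 gives the exact limit of the minimax regret per asset. The dual is a problem over distributions on $n(n+3)/2$ parameters, but only one feature of the model survives in the limit. This is the *Sharpe profile*, which records how the squared Sharpe ratio grows as assets are added in a fixed order. Theorem 2 shows that a policy that estimates this profile is nearly optimal for every horizon, Sharpe bound, and benchmark at once.

The multiperiod problem is not a sequence of single-period problems. The profile that is hardest to learn changes with the sample size, and nature must commit to one. Theorem 3 shows, for a logarithmic benchmark, that the investor can profit from this commitment only by using a policy whose holdings change when the same assets are repackaged into different funds.

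The closest portfolio results optimize within a class of rules. Kan and Zhou (2007) find the best multiple of the sample Markowitz portfolio, known as the two-fund rule. Kan and Wang (2023) combine sample portfolios of benchmark and test assets. Pav (2014) bounds the expected Sharpe ratio of rules that satisfy symmetry assumptions, with no charge for estimating the covariance. Sharp cumulative regret is known in fixed dimension for universal portfolios (Cover 1991, Ordentlich and Cover 1998) and for prediction (Clarke and Barron 1994). In regression, Dicker (2012) finds the asymptotic minimax risk over balls when the design covariance is known, and Mourtada (2022) finds the exact minimax risk for unrestricted coefficients. Recent numerical work computes a minimax regret policy for an unknown scalar drift (Mueller et al. 2026) and least favorable priors for a bounded normal mean (Montiel Olea and Zubova 2026). We are not aware of an earlier exact value for cumulative regret over all policies when the mean and a large covariance matrix are both unknown.

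Several of our ideas are borrowed. James and Stein (1961) show that triangular transformations can improve on fully invariant covariance estimators. Giri et al. (1963) use nested noncentrality parameters to study Hotelling's test. Gaussian priors concentrated inside a constraint set come from Pinsker (1980), and blockwise adaptation from Efroimovich and Pinsker (1984). Informative priors on regression intercepts are used by Pástor (2000), and positions proportional to alpha over residual variance go back to Treynor and Black (1973).

The paper is organized as follows. We describe the market in §2 and state the regret problem and its limit in §3. We construct the policy and the prior in §4 and solve two limiting cases in §5. The longer proofs are in the appendices.

## 2. Model

### 2.1. Market and Investor

There are $n$ risky assets and a bond with interest rate $r$. Excess returns $R_1,R_2,\ldots$ are i.i.d. $N(b,Q)$, where $Q$ is positive definite and $H=(Q,b)$ is unknown. At each date $t=T_0,\ldots,T_1-1$, the investor chooses a vector $\pi_t$ of wealth proportions as a measurable function of $R_1,\ldots,R_t$. We call $\pi=(\pi_t)$ a *policy*. Wealth follows the log-linear equation used by Lim et al. (2012),
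$$x(t+1)=x(t)\exp\{r+\pi_t'R_{t+1}-\tfrac12\pi_t'Q\pi_t\}.$$
As in Kan and Zhou (2007), the data are the normal excess returns. Lim et al. instead observe log returns, whose means include an Itô correction. As in both papers, returns are the only observations.

Throughout, $n\to\infty$ with $T_0/n\to\tau_0$ and $T_1/n\to\tau_1$, where $0\le\tau_0<\tau_1<\infty$.

### 2.2. Uncertainty Set and Sharpe Profiles

Let $\theta^2=b'Q^{-1}b$ be the squared maximal Sharpe ratio. For fixed $s>0$ and $1\le\kappa\le\infty$, define
$$\mathcal H_n(\kappa)=\{(Q,b):\ \theta^2\le s^2,\ \ \kappa^{-1}I\preceq Q\preceq\kappa I\}.$$
This set is compact when $\kappa<\infty$ and allows every positive definite $Q$ when $\kappa=\infty$.

Fix any ordering of the assets, and let a subscript $[i]$ denote restriction to the first $i$ of them. The *Sharpe profile* of $H$ is
$$p_H(i/n)=b_{[i]}'Q_{[i]}^{-1}b_{[i]},\qquad p_H(0)=0,$$
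interpolated linearly on $[0,1]$. For $H\in\mathcal H_n(\kappa)$, it belongs to the set $\mathcal P$ of nondecreasing, absolutely continuous functions $p$ with $p(0)=0$ and $p(1)\le s^2$.

### 2.3. Sample Moments

At date $t$, let $\bar R$ be the sample mean and let $A=\sum_{l\le t}(R_l-\bar R)(R_l-\bar R)'$. These are independent, and $A$ is Wishart with $t-1$ degrees of freedom. We use two standard facts.

First, suppose that $Q=I$ and $i<t$. Given $A_{[i-1]}$, the vector of sample regression coefficients of asset $i$ on its predecessors is $N(0,A_{[i-1]}^{-1})$, and the residual sum of squares is an independent $\chi^2_{t-i}$ variable (Muirhead 1982, Theorem 3.2.10). Block inversion and rotation invariance then give, for every fixed unit vector $e$,
$$A_{[i]}^{-1}e\ \overset{d}{=}\ \frac{e+\omega}{\chi^2_{t-i}},\qquad |\omega|^2=\frac{\chi^2_{i-1}}{\chi^2_{t-i+1}}.\tag{1}$$
Here $\omega$ has a uniform direction orthogonal to $e$. This direction and the three chi-square variables are independent.

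Second, for $N\ge m$, the singular values of an $N\times m$ standard normal matrix lie within $\sqrt m+\lambda$ of $\sqrt N$ with probability at least $1-2\exp(-\lambda^2/2)$ (Davidson and Szarek 2001, Theorem II.13).

## 3. Relative Regret

### 3.1. Objective

The benchmark investor knows $H$ and has power utility with exponent $\eta<1$, where $\eta=0$ means logarithmic utility. This investor holds $Q^{-1}b/(1-\eta)$ and has wealth $y(t)$, with $y(T_0)=x(T_0)$. Define the *gain* of a portfolio by $G(\pi)=2b'\pi-\pi'Q\pi$, and let $\beta=(1-2\eta)/(1-\eta)^2$. The regret of a policy is
$$\operatorname{Reg}(\pi,H)=\mathbb E_H\log\frac{y(T_1)}{x(T_1)}=\frac12\sum_{t=T_0}^{T_1-1}\big[\beta\theta^2-\mathbb E_HG(\pi_t)\big].$$
Because $G\le\theta^2$, the last expression is always defined, and we take it as the definition when it is infinite. Our problem is
$$\nu_n(\kappa)=\inf_\pi\ \sup_{H\in\mathcal H_n(\kappa)}\operatorname{Reg}(\pi,H).$$
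Its dual is to maximize the Bayes regret $\inf_\pi\int\operatorname{Reg}(\pi,H)\,\mu(dH)$ over priors $\mu$ on $\mathcal H_n(\kappa)$.

### 3.2. Choice of Comparison Function

Lim et al. (2012) compare wealths through $(x/y)^\gamma/\gamma$ and prove duality for $\gamma<0$. Our objective is the boundary case $\gamma=0$.

For $\gamma<0$ and $\kappa=\infty$, only the bond has a finite worst-case objective. To see this, take $b=0$ and $Q=MI$. Each period then multiplies the conditional expectation of $(x/y)^\gamma$ by $\exp\{\gamma(\gamma-1)M|\pi_t|^2/2\}\ge1$. Consider the first date at which $\pi_t$ is not almost everywhere zero. There is a bounded set of histories of positive measure on which $|\pi_t|$ is bounded away from zero. Its probability decays only polynomially in $M$, so $\mathbb E(x/y)^\gamma\to\infty$ as $M\to\infty$.

Risk aversion can still be applied period by period. For an investor with exponent $\eta$, the one-period shortfall in log certainty equivalent is $[\theta^2-G((1-\eta)\pi_t)]/(2(1-\eta))$. Minimizing the expected sum of these shortfalls is a rescaling of our problem with $\beta=1$.

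### 3.3. The Limiting Problem

For $p\in\mathcal P$ and $\tau>0$, define
$$g_\tau(p)=\int_0^1\frac{(\tau-u)_+^2\,p'(u)^2}{\tau\,[(\tau-u)_+\,p'(u)+1+p(u)]}\,du.$$
We will see that this is the gain that $\tau n$ observations can secure in markets with profile $p$. Let
$$\Phi(p)=\frac12\int_{\tau_0}^{\tau_1}[\beta p(1)-g_\tau(p)]\,d\tau,\qquad \Phi^*=\sup_{p\in\mathcal P}\Phi(p).$$

**Theorem 1.** *Let $s>0$, $\eta<1$, and $0\le\tau_0<\tau_1<\infty$. For every sequence $\kappa_n\to\infty$, including $\kappa_n=\infty$,*
$$\lim_{n\to\infty}\frac{\nu_n(\kappa_n)}{n}=\Phi^*.$$
*The value of the dual problem, divided by $n$, has the same limit.*

The theorem follows from Propositions 1–3 below. The sequence $\kappa_n$ may grow arbitrarily slowly.

## 4. Optimal Portfolio and Learning Model

### 4.1. A Finite-Dimensional Dual Problem

For $u<\tau$, let $V_\tau(u)=(\tau p(u)+u)/(\tau-u)$. Differentiation gives
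$$V_\tau'=\frac{\tau[(\tau-u)p'+1+p]}{(\tau-u)^2},\qquad g_\tau(p)=\int_0^{1\wedge\tau}\frac{p'(u)^2}{V_\tau'(u)}\,du.\tag{2}$$

Fix a number of blocks $k$, and put $u_j=j/k$. Let $\mathcal A=\{a\in\mathbb R_+^k:\sum_ja_j\le s^2\}$ be the set of possible increments of a profile over the blocks. Define
$$p_j=\sum_{l\le j}a_l,\qquad z_j=(\tau-u_j)_+,\qquad D_j=z_{j-1}a_j+\frac{1+p_{j-1}}k,$$
$$w_j(\tau,a)=\frac{z_jz_{j-1}a_j}{\tau D_j},\qquad g_\tau^-(a)=\sum_j\frac{z_jz_{j-1}a_j^2}{\tau D_j},\qquad g_\tau^+(a)=\sum_j\frac{z_{j-1}^2a_j^2}{\tau D_j}.\tag{3}$$
Because $z_{j-1}a_j\le D_j$ and $z_{j-1}-z_j\le\min(\tau,1/k)$,
$$0\le w_j\le\frac{z_j}\tau,\qquad 0\le g_\tau^+-g_\tau^-\le s^2\min\Big(1,\frac1{k\tau}\Big).\tag{4}$$
Our finite-dimensional dual is
$$\Phi_k^*=\max_{a\in\mathcal A}\Phi_k(a),\qquad \Phi_k(a)=\frac12\int_{\tau_0}^{\tau_1}[\beta p_k-g_\tau^-(a)]\,d\tau.\tag{5}$$
Each $D_j$ is positive and affine in $a$, so $a_j^2/D_j$ is convex and $\Phi_k$ is concave.

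Suppose that $p$ has increments $a$. When $u_j<\tau$, the increment of $V_\tau$ over block $j$ is
$$B_j(\tau,a)=\frac{\tau D_j}{z_jz_{j-1}}.$$
Hence $w_j=a_j/B_j$ and $g^-_\tau=\sum_{j:u_j<\tau}a_j^2/B_j$. The Cauchy–Schwarz inequality applied to (2) on each block gives $g_\tau^-(a)\le g_\tau(p)$. As $k\to\infty$, the block averages of $p'$ and $V_\tau'$ converge almost everywhere, so Fatou's lemma gives $g_\tau^-(a)\to g_\tau(p)$.

If $p$ is linear on each block, then $(\tau-u)p'+1+p=kD_j$ on the part of block $j$ below $\tau$. In that case $g_\tau(p)\le g_\tau^+(a)$. Integrating (4), we obtain the following result.

**Proposition 1.** *Let $\varepsilon_k=s^2[1+\log^+(k\tau_1)]/(2k)$. Then*
$$\Phi^*\le\Phi_k^*\le\Phi^*+\varepsilon_k.$$
*If $p\in\mathcal P$ has increments $a$, then $\Phi_k(a)\ge\Phi(p)$, and $\Phi_k(a)\to\Phi(p)$ as $k\to\infty$.*

### 4.2. Optimal Portfolio

For $1\le i\le t-5$, define the unbiased sample Markowitz portfolio of the first $i$ assets by
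$$q^{(i)}=(t-i-2)A_{[i]}^{-1}\bar R_{[i]},$$
padded with zeros, and let $q^{(0)}=0$. We claim that for $i\le l\le t-5$,
$$\begin{aligned}\mathbb E\,b'q^{(i)}&=p_H(i/n),\\ \mathbb E\,q^{(i)\prime}Qq^{(l)}&=\Big(p_H(i/n)+\frac it\Big)\frac{(t-2)(t-i-2)}{(t-i-1)(t-i-4)}.\end{aligned}\tag{6}$$

Multiplying returns by the inverse of the lower Cholesky factor of $Q$ changes none of these quantities, so we may assume that $Q=I$. The first formula and the case $l=i$ follow from (1), conditionally on $\bar R$. By the first fact in §2.3, the upper left block of $A_{[i+1]}^{-1}$ has mean $[1+1/(t-i-3)]A_{[i]}^{-1}$ given $A_{[i]}$, and the off-diagonal block has mean zero. Thus the first $i$ coordinates of $q^{(i+1)}$ have mean $q^{(i)}$ given $(A_{[i]},\bar R)$. Iterating proves (6).

Let $n_j=\lfloor jn/k\rfloor$ and $\Delta_j=q^{(n_j)}-q^{(n_{j-1})}$. By (6), $\mathbb E\Delta_j'Q\Delta_l=0$ for $j\ne l$, and
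$$\mathbb E\,b'\Delta_j=a_j^H:=p_H(n_j/n)-p_H(n_{j-1}/n).$$
For $a\in\mathcal A$, consider the policy
$$\pi_t^a=\sum_{j:\,n_j\le t-5}w_j(t/n,a)\,\Delta_j.\tag{7}$$

Fix $\tau\notin\{u_0,\ldots,u_k\}$ and put $t=\lfloor\tau n\rfloor$. By (6), uniformly over $\mathcal H_n(\infty)$,
$$\mathbb E_HG(\pi_t^a)=\sum_{j:u_j<\tau}\big[2w_j(\tau,a)\,a_j^H-w_j(\tau,a)^2B_j(\tau,a^H)\big]+o(1).$$
At every date, the terms included in (7) satisfy
$$w_j\le\frac{t-n_j}t,\qquad \mathbb E\Delta_j'Q\Delta_j\le\frac{5(1+s^2)\,t}{t-n_j}.\tag{8}$$
Expected gains are therefore bounded, and dominated convergence applies to the sum over dates. Completing the square gives $\operatorname{Reg}(\pi^a,H)/n=\Psi_a(a^H)+o(1)$ uniformly in $H$, where
$$\Psi_a(\tilde a)=\Phi_k(\tilde a)+\frac12\int_{\tau_0}^{\tau_1}\sum_{j:u_j<\tau}B_j(\tau,\tilde a)\,[w_j(\tau,a)-w_j(\tau,\tilde a)]^2\,d\tau.$$

The formula for the expected gain shows that $\Psi_a$ is affine. Since $D_j\ge1/k$, the last integral is $O(|\tilde a-a|^2)$. Hence $\Psi_a$ is the tangent plane of $\Phi_k$ at $a$. If $a$ maximizes $\Phi_k$ over the convex set $\mathcal A$, it also maximizes this tangent plane. We have proved the following.

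**Proposition 2.** *If $a^*$ solves (5), then*
$$\limsup_{n\to\infty}\ \frac1n\sup_{H\in\mathcal H_n(\infty)}\operatorname{Reg}(\pi^{a^*},H)\le\Phi_k^*.$$

### 4.3. Endogenous Prior and Learning

We now construct a prior under which no policy does appreciably better. For asset $i$ in block $j$, that is, for $n_{j-1}<i\le n_j$, suppose that
$$R_{t,i}=\alpha_i+\ell_i'R_{t,[n_{j-1}]}+Z_{t,i},\qquad \alpha_i\sim N(0,v_j),\qquad \ell_i\sim N\Big(0,\frac{M_j}nI\Big).\tag{9}$$
Here $v_j=ka_j/n$, the $Z_{t,i}$ are standard normal, and all of the $\alpha_i$, $\ell_i$, and $Z_{t,i}$ are independent. The constants $M_j$ will be large but independent of $n$. Thus the prior on the loadings is diffuse, and the dual variables $a_j$ set the prior variances of the alphas.

Let $\Lambda$ be the strictly block lower triangular matrix with rows $\ell_i'$, and let $L=(I-\Lambda)^{-1}$. Then
$$b=L\alpha,\qquad Q=LL',\qquad p_H(i/n)=\sum_{l\le i}\alpha_l^2.$$

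The likelihood factors over the regressions (9). Given the data $\mathcal G_t=\sigma(R_1,\ldots,R_t)$, the pairs $(\alpha_i,\ell_i)$ are therefore independent and normal. Denote posterior means by hats, and write $m=n_{j-1}$ and $S_j=A_{[m]}+(n/M_j)I$. The centered observations give $\ell_i$ the posterior covariance $S_j^{-1}$ and carry no information about $\alpha_i$. The sample mean adds one observation of $\alpha_i+\ell_i'\bar R_{[m]}$ with noise variance $1/t$. It follows that
$$C_j:=\operatorname{Cov}(\ell_i\mid\mathcal G_t)=\Big(S_j+\frac{\bar R_{[m]}\bar R_{[m]}'}{v_j+1/t}\Big)^{-1},\tag{10}$$
$$\mathbb E\hat\alpha_i^2=\mathbb E\,\frac{v_j^2}{v_j+1/t+\bar R_{[m]}'S_j^{-1}\bar R_{[m]}}.\tag{11}$$
Terms involving $[m]$ are absent when $j=1$.

Any portfolio can be written as $\pi=(I-\hat\Lambda)'f$, where $f_i$ is a position in asset $i$ hedged with its estimated loadings. Row $i$ of $(I-\hat\Lambda)L=I+(\Lambda-\hat\Lambda)L$ is
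$$c_i'=e_i'+(\ell_i-\hat\ell_i)'L_{[m]},$$
where $e_i$ is the $i$th unit vector and the second term is padded with zeros. Hedged asset $i$ has mean $c_i'\alpha$, and its covariance with hedged asset $l$ is $c_i'c_l$.

Under the posterior, $\ell_i-\hat\ell_i$ has mean zero and is independent of the parameters of all other regressions. Also $e_i'c_l=0$ for $l<i$. Consequently, $\mathbb E[c_i'\alpha\mid\mathcal G_t]=\hat\alpha_i$, $\mathbb E[c_i'c_l\mid\mathcal G_t]=0$ for $l<i$, and
$$\mathbb E[\,|c_i|^2\mid\mathcal G_t]=d_j:=1+\mathbb E[\operatorname{tr}(C_jQ_{[m]})\mid\mathcal G_t].$$
The Bayesian problem separates, and its exact solution is
$$f_i=\frac{\hat\alpha_i}{d_j},\qquad \max_\pi\mathbb E[G(\pi)\mid\mathcal G_t]=\sum_{j=1}^k\frac1{d_j}\sum_{n_{j-1}<i\le n_j}\hat\alpha_i^2.\tag{12}$$

This is a Treynor–Black portfolio in which the residual variance is increased by the risk of a misestimated hedge. In Appendix A we show that its expected gain is asymptotically at most $g_\tau^+(a)$ as the $M_j$ grow. The same prior serves at all dates. Conditioning it on the uncertainty set gives the next result.

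**Proposition 3.** *For every $p\in\mathcal P$ and $\delta>0$, there are a finite $\kappa$, independent of $n$, and priors $\mu_n$ supported on $\{H\in\mathcal H_n(\kappa):\|p_H-p\|_\infty\le\delta\}$ for all large $n$, such that*
$$\liminf_{n\to\infty}\ \frac1n\inf_\pi\int\operatorname{Reg}(\pi,H)\,\mu_n(dH)\ge\Phi(p)-\delta.$$

*Proof of Theorem 1.* The dual value is at most $\nu_n(\kappa_n)$. By Proposition 3, its lower limit per asset is at least $\Phi^*$. By Propositions 1 and 2, the upper limit of $\nu_n(\kappa_n)/n$ is at most $\Phi^*+\varepsilon_k$ for every $k$. ∎

To solve the dual approximately, apply Proposition 3 to the piecewise linear profile with increments $a^*$. This profile satisfies $\Phi(p)\ge\Phi_k^*-\varepsilon_k$. The resulting prior and the policy $\pi^{a^*}$ have an asymptotic duality gap of at most $\varepsilon_k+\delta$ per asset.

### 4.4. Learning the Profile

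The solution of (5) depends on $s$, $\eta$, and the trading window. The investor can avoid specifying them by estimating the profile. For $n_j\le t-5$, let
$$\hat p_j=\bar R'q^{(n_j)}-n_j/t,\qquad \hat a_j=(\hat p_j-\hat p_{j-1})_+,\qquad \hat p_0=0.$$
Let $\hat\pi^k$ be the policy (7) with $\hat a$ in place of $a$. It is well defined because the formula for $w_j$ involves only the nonnegative numbers $a_1,\ldots,a_j$. Its only parameter is $k$.

**Theorem 2.** *For every $s>0$, $\eta<1$, and $0\le\tau_0<\tau_1<\infty$, the following hold.*

*(i) The upper limit of $n^{-1}\sup_{H\in\mathcal H_n(\infty)}\operatorname{Reg}(\hat\pi^k,H)$ is at most $\Phi^*+\varepsilon_k$.*

*(ii) If $H_n\in\mathcal H_n(\infty)$ and $p_{H_n}\to p\in\mathcal P$ uniformly, then*
$$\lim_{k\to\infty}\lim_{n\to\infty}\frac1n\operatorname{Reg}(\hat\pi^k,H_n)=\Phi(p).$$

*(iii) For every $p\in\mathcal P$ and every sequence of policies, there are markets as in (ii) along which the lower limit of regret per asset is at least $\Phi(p)$.*

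*Proof.* As before, reduce to $Q=I$, and take $t=\lfloor\tau n\rfloor$ with $\tau\notin\{u_0,\ldots,u_k\}$. For $u_j<\tau$, representation (1) shows that $\hat p_j-p_H(n_j/n)\to0$ in probability and that $\mathbb E|q^{(n_j)}|^4$ is bounded, both uniformly in $H$.

The weights are bounded and continuous in $a$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|\hat\pi_t^k-\pi_t^{a^H}|^2\to0$ uniformly, so the difference between the expected gains of these two policies tends to zero. The bounds (8) also hold for the estimated weights, and dominated convergence yields
$$\operatorname{Reg}(\hat\pi^k,H)/n=\Phi_k(a^H)+o(1)$$
uniformly in $H$. Parts (i) and (ii) now follow from Proposition 1. Part (iii) follows from Proposition 3 by letting $\delta$ decrease to zero sufficiently slowly with $n$. ∎

### 4.5. The Cost of Invariance and of Waiting

Call a policy *invariant* if, for every invertible matrix $U$, replacing all returns $R_l$ by $UR_l$ replaces $\pi_t$ by $(U')^{-1}\pi_t$. Such a policy makes the same investment however the assets are packaged into funds. The sample Markowitz rule and the two-fund rule are examples. Invariance is a natural requirement, because repackaging changes neither $\mathcal H_n(\infty)$ nor the objective.

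For $\tau>1$ and $p(1)=s^2$, formula (2) and the Cauchy–Schwarz inequality give
$$g_\tau(p)\ge\frac{s^4}{V_\tau(1)}=\frac{(\tau-1)s^4}{1+\tau s^2}.$$
The right side is the gain of the two-fund rule, which is (7) with $k=1$ and $a_1=s^2$. Equality holds when $p$ is proportional to $V_\tau$, that is, when
$$p(u)=\frac{wu}{\tau(1-w)-u},\qquad w=\frac{(\tau-1)s^2}{1+\tau s^2}.$$
Nature can thus hold the investor to the two-fund gain at any one date. However, it needs a different profile for each date. The consequences are as follows; the proof is in Appendix B.

**Theorem 3.** *Let $\eta=0$, $\tau_1>1$, and $\kappa_n\to\infty$.*

*(i) The smallest worst-case regret per asset over $\mathcal H_n(\kappa_n)$ among invariant policies converges to*
$$\Phi^{\rm inv}=\frac12\int_{\tau_0}^{\tau_1}\Big[s^2-\frac{(\tau-1)_+s^4}{1+\tau s^2}\Big]d\tau.$$

*(ii) Two blocks already do strictly better: $\Phi^*\le\Phi_2^*<\Phi^{\rm inv}$.*

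*(iii) If $\tau_0<1$, then for any sequence of policies with $\pi_t=0$ for $t<n$, the lower limit of the worst-case regret per asset is strictly greater than $\Phi^*$.*

The ordering of the assets is not essential. Because $G$ is concave, averaging $\pi^{a^*}$ or $\hat\pi^k$ over orderings preserves its worst-case guarantee. It is invariance under all repackagings that must be given up.

## 5. Examples

We take $\eta=0$ throughout this section.

### 5.1. Small Sharpe Ratios

Suppose that $\tau_1>1$, and define
$$K(u)=\int_{\tau_0}^{\tau_1}\frac{(\tau-u)_+^2}{\tau}\,d\tau,\qquad J=\int_0^1\frac{du}{K(u)}.$$
Write $c=p(1)$. The profile with $p'=c/(JK)$ satisfies $\int g_\tau(p)\,d\tau\le\int Kp'^2\,du=c^2/J$.

Conversely, for any profile, substitute $w=c(\tau-u)^2/(\tau JK)$ in the inequality $p'^2/V_\tau'\ge2wp'-w^2V_\tau'$. Because $K$ is bounded away from zero, integration gives $\int g_\tau(p)\,d\tau\ge c^2/J-O(c^3)$. Therefore, as $s\to0$,
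$$2\Phi^*=(\tau_1-\tau_0)s^2-\frac{s^4}J+O(s^6).$$
To this order, nature assigns the asset at position $u$ an alpha variance proportional to $1/K(u)$.

For invariant policies, $1/J$ is replaced by $\int_{\tau_0}^{\tau_1}(\tau-1)_+\,d\tau$. When $\tau_0=0$ and $\tau_1=2$, numerical integration gives $1/J\approx0.55$, against $0.50$. When $\tau_0=0$ and $\tau_1\downarrow1$, the two quantities are asymptotic to $2(\tau_1-1)^2/3$ and $(\tau_1-1)^2/2$. The value of learning is then one third larger without invariance.

### 5.2. Long Horizons

Let $\tau_0=0$, and let $\tau_1\to\infty$ after $n\to\infty$. Define
$$\varphi(h)=\frac{\log h}{h-1}=\int_0^1\frac{d\lambda}{1-\lambda+\lambda h},\qquad \psi(h)=\varphi(h)-(1+h)\varphi'(h).$$
Then $\varphi'<0$, $\varphi''>0$, and $\psi>0$. The ratio $\varphi''/\psi$ equals $1/h+O(\log(1/h))$ near zero and is asymptotic to $1/h^2$ at infinity. There is thus a unique $h_1>0$ such that
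$$\int_0^{h_1}\frac{h\,\varphi''(h)}{\psi(h)}\,dh=\log(1+s^2).$$

**Proposition 4.** *For $\eta=0$, $\tau_0=0$, and fixed $s$, as $\tau_1\to\infty$,*
$$\Phi^*=\frac{1+s^2}2\big[\log\tau_1+1-\varphi(h_1)+h_1\varphi'(h_1)\big]+O(1/\tau_1).$$

*Proof.* Put $P=1+p$. For $\tau>u$,
$$P'-\frac{(\tau-u)^2P'^2}{\tau[(\tau-u)P'+P]}=\frac{(uP)'}\tau-\frac{P^2}{\tau[(\tau-u)P'+P]}.$$
Integrating over $\tau$, and then by parts in $u$, gives
$$2\Phi(p)=P(1)(1+\log\tau_1)-\int_0^1F_{\tau_1}\,du,\qquad F_{\tau_1}=\int_u^{\tau_1}\frac{P^2\,d\tau}{\tau[(\tau-u)P'+P]}.$$
The function $F_{\tau_1}$ is convex and homogeneous of degree one in $(P,P')$, and $F_\infty=P\,\varphi(uP'/P)$.

Define $h(u)$ by $uh'=\psi(h)/\varphi''(h)$ and $h(1)=h_1$. By the expansion near zero, $h(u)/u$ has a finite positive limit as $u\to0$. Let $P_*(u)=\exp\int_0^uh(v)\,dv/v$. Then $P_*(1)=1+s^2$, and $P_*'$ is bounded away from zero. Since $\psi'=-(1+h)\varphi''$, differentiation shows that $uP_*\psi(h)$ is constant.

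At $P_*$, the partial derivative of $F_\infty$ with respect to $P'$ is $\Pi=u\varphi'(h)$. The partial derivative with respect to $P$ is $\varphi(h)-h\varphi'(h)$, which equals $\Pi'$ by the equation for $h$. The partial derivatives of $F_{\tau_1}$ differ from these by $O(1/\tau_1)$, uniformly in $u$. Moreover,
$$\Pi(0+)=-\lim_{u\to0}uP_*\psi(h)=-(1+s^2)\psi(h_1).$$
Convexity and homogeneity now give, uniformly over $p\in\mathcal P$,
$$\begin{aligned}\int_0^1F_{\tau_1}\,du&\ge\int_0^1(P\Pi)'\,du+O(1/\tau_1)\\&=P(1)\varphi'(h_1)+(1+s^2)\psi(h_1)+O(1/\tau_1),\end{aligned}$$
with equality at $P_*$. The resulting upper bound on $\Phi(p)$ increases with $P(1)$. Setting $P(1)=1+s^2$ proves the formula. ∎

The leading term of the regret is $\tfrac12n(1+s^2)\log(T_1/n)$. In prediction problems, each unknown parameter contributes $\tfrac12$ to the coefficient of the logarithm (Clarke and Barron 1994). By that measure, the $n(n+1)/2$ unknown covariances cost as much as $ns^2$ additional means. The two-fund rule has the same leading term, so at long horizons invariance affects only the constant.

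## 6. Conclusion

For logarithmic comparison of wealth in a large normal market with a bounded Sharpe ratio, the multiperiod relative regret problem reduces to a concave problem over Sharpe profiles. Its solution specifies a prior on alphas in a chain of regressions, together with a policy built from nested sample portfolios. Nature's commitment to one market over the whole horizon has a value to the investor, and invariant policies cannot collect it.

Our results are asymptotic. We have not solved the problem for a fixed finite $\kappa$. Apart from the degenerate case in §3.2, we have also not treated power comparison of terminal wealth. That problem, with bounded covariances and the tilted posterior anticipated by Lim et al. (2012), remains open.

## Appendix A. Proof of Proposition 3

*Step 1: Choice of the prior.* Take $k$ large, and let $a$ be the increments of $p$ multiplied by a constant slightly below one. By Proposition 1 and continuity, we can arrange that

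- $\sum_ja_j<s^2$;
- $\Phi_k(a)-\varepsilon_k>\Phi(p)-\delta$;
- the piecewise linear profile $p_a$ with increments $a$ satisfies $\|p_a-p\|_\infty<\delta$.

For $\zeta>0$, set $M_1=0$ and
$$M_j=\zeta^{-1}\Big(1+3\sum_{l<j}\sqrt{M_l}\Big)^2,\qquad j\ge2.$$
Let $\tilde\mu_n$ be the prior (9).

By the second fact in §2.3, block row $j$ of $\Lambda$ has norm at most $3\sqrt{M_j}$ with probability tending to one, and all moments of $\|\Lambda\|$ are bounded in $n$. Because $L=\sum_{l<k}\Lambda^l$, the moments of $\|Q\|$ and $|b|$ are also bounded.

When the norm bounds hold, $\kappa^{-1}I\preceq Q\preceq\kappa I$ for a constant $\kappa=\kappa(k,\zeta)$. Since $Q_{[m]}^{-1}=(I-\Lambda_{[m]})'(I-\Lambda_{[m]})$, they also imply that
$$M_j^{-1}Q_{[n_{j-1}]}^{-1}\preceq\zeta I,\qquad j\ge2.\tag{13}$$
The law of large numbers and monotonicity give $\|p_H-p_a\|_\infty\to0$ in probability. Hence the set
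$$\mathcal E_n=\{H\in\mathcal H_n(\kappa):\|p_H-p\|_\infty\le\delta\}$$
satisfies $\tilde\mu_n(\mathcal E_n)\to1$.

*Step 2: The Bayesian gain.* Fix $\tau\notin\{u_0,\ldots,u_k\}$, and let $t=\lfloor\tau n\rfloor$. Let $X_j$ be the sum of $\hat\alpha_i^2$ over block $j$. We show that
$$\limsup_{\zeta\to0}\ \limsup_{n\to\infty}\ \mathbb E\frac{X_j}{d_j}\le\frac{z_{j-1}^2a_j^2}{\tau D_j}.\tag{14}$$
For $j=1$, we have $d_1=1$, and (14) follows directly from (11).

For $j\ge2$, write $m=n_{j-1}$ and $u=u_{j-1}$, and define
$$W=\frac1nQ_{[m]}^{-1/2}A_{[m]}Q_{[m]}^{-1/2},\qquad \xi=Q_{[m]}^{-1/2}\bar R_{[m]}.$$
Under the joint law of parameters and data, $nW$ is standard Wishart and independent of $\xi$, and $|\xi|^2\to p_{j-1}+u/\tau$ in probability. A positive rank-one perturbation of $W+\zeta I$ lowers the trace of its inverse by at most $1/\zeta$. Thus (10) and (13) give, with probability tending to one,
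$$\begin{aligned}\operatorname{tr}(C_jQ_{[m]})&\ge\frac1n\operatorname{tr}(W+\zeta I)^{-1}-\frac1{n\zeta},\\ n\bar R_{[m]}'S_j^{-1}\bar R_{[m]}&\ge\xi'(W+\zeta I)^{-1}\xi.\end{aligned}\tag{15}$$

We need to pass from a bound on the trace to a bound on $\mathbb E[X_j/d_j]$. Suppose that the trace exceeds a constant $c\ge0$ with probability tending to one. The posterior probability of this event then tends to one in probability, so $d_j\ge1+c-o_P(1)$. Also $d_j\ge1$ always, and $X_j$ is bounded in $L^2$ by Jensen's inequality. It follows that
$$\limsup_n\mathbb E[X_j/d_j]\le\frac{\limsup_n\mathbb EX_j}{1+c}.\tag{16}$$

If $\tau<u$, then $W$ has at least $m-t$ zero eigenvalues. By (15), we may take $c=(u-\tau)/(2\zeta)$. Since $\limsup_n\mathbb EX_j\le a_j$, the left side of (14) is zero.

If $\tau>u$, the smallest eigenvalue of $W$ exceeds $(\sqrt\tau-\sqrt u)^2/2$ with probability tending to one. On that event, $(W+\zeta I)^{-1}\succeq(1-O(\zeta))W^{-1}$, where the constant depends only on $\tau$ and $u$. By (1), each diagonal entry of $W^{-1}$ is distributed as $n/\chi^2_{t-m}$, which converges in $L^1$. Therefore, in probability,
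$$\frac1n\operatorname{tr}W^{-1}\to\frac u{\tau-u},\qquad \xi'W^{-1}\xi\to\frac{p_{j-1}+u/\tau}{\tau-u}.$$
We may thus take $1+c=\tau/z_{j-1}-O(\zeta)$ in (16). Furthermore, with probability tending to one, $n$ times the denominator in (11) is at least
$$ka_j+\frac1\tau+\frac{p_{j-1}+u/\tau}{\tau-u}-O(\zeta)=\frac{kD_j}{z_{j-1}}-O(\zeta).$$
The ratio in (11) never exceeds $v_j$, so the exceptional event is negligible. We obtain $\limsup_n\mathbb EX_j\le z_{j-1}a_j^2/D_j+O(\zeta)$, which proves (14).

*Step 3: Summation over dates.* By (12) and (14), the largest expected gain at date $\lfloor\tau n\rfloor$ has iterated upper limit at most $g_\tau^+(a)$ for almost every $\tau$. At every date it lies between zero and $\mathbb E\theta^2$, and $\mathbb E\theta^2\to\sum_ja_j$. Apply the reverse Fatou lemma, first in $n$ and then along a sequence $\zeta\to0$, and use (4). For a sufficiently small $\zeta$, which we now fix,
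$$\liminf_n\frac1n\inf_\pi\int\operatorname{Reg}(\pi,H)\,\tilde\mu_n(dH)>\Phi(p)-\delta.\tag{17}$$

*Step 4: Conditioning.* Let $\mu_n=\tilde\mu_n(\,\cdot\mid\mathcal E_n)$. On $\mathcal E_n$, a portfolio with $|\pi|>2s\sqrt\kappa$ has $\pi'Q\pi>4s^2$, and hence
$$G(\pi)\le2s\sqrt{\pi'Q\pi}-\pi'Q\pi<0.$$
Replacing such portfolios by zero does not increase regret on $\mathcal E_n$. We may therefore restrict attention to policies with $|\pi_t|\le2s\sqrt\kappa$.

For these policies, $|\operatorname{Reg}(\pi,H)|/n$ is at most a constant times $\theta^2+|b|+\|Q\|$, which is bounded in $L^2(\tilde\mu_n)$. Because $\tilde\mu_n(\mathcal E_n)\to1$, their average regrets under $\mu_n$ and $\tilde\mu_n$ differ by $o(n)$, uniformly in the policy. The proposition follows from (17). ∎

## Appendix B. Proof of Theorem 3

*Part (i).* For $k=1$, we have $g_\tau^-(c)=(\tau-1)_+c^2/(1+\tau c)$, and $c-g^-_\tau(c)$ increases with $c$. Hence $\Phi_1^*=\Phi^{\rm inv}$. The corresponding policy (7) is invariant, so Proposition 2 gives the upper bound.

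For the lower bound, take $Q=I$ and $|b|=s$, and consider an invariant policy with finite regret.

If $t<n$, choose $v\ne0$ orthogonal to the observed returns. Every invertible matrix $U=I+\xi v'$ fixes the data, so $U'\pi_t=\pi_t$. This gives $\xi'\pi_t=0$ for almost every $\xi$, and thus $\pi_t=0$.

If $t>n$, average $\pi_t$ over the orthogonal transformations of the time index that fix the vector of ones. These transformations preserve the law of the data, so by concavity the expected gain does not fall. The averaged rule is an invariant function of $(\bar R,A)$. In coordinates where $A=I$, it is fixed by every orthogonal matrix that fixes $\bar R$. It is therefore a scalar multiple of $q=A^{-1}\bar R$.

The gain of any multiple of $q$ is at most $(b'q)^2/|q|^2$. This ratio is bounded by $s^2$. For $t=\lfloor\tau n\rfloor$ with $\tau>1$, it converges in probability to $(\tau-1)s^4/(1+\tau s^2)$ by (1). Dominated convergence completes the proof.

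*Part (ii).* Let $k=2$ and $c=a_1+a_2>0$. For $\tau>1$, the Cauchy–Schwarz inequality gives
$$g_\tau^-(a)=\frac{a_1^2}{V_\tau(1/2)}+\frac{a_2^2}{V_\tau(1)-V_\tau(1/2)}\ge\frac{c^2}{V_\tau(1)}.$$
Equality requires $a_1/V_\tau(1/2)=c/V_\tau(1)$, which simplifies to
$$\tau(2a_1+ca_1-c)=a_1-c.$$
The coefficient of $\tau$ and the right side cannot both vanish when $c>0$. Thus equality holds for at most one $\tau$.

Since $g^-_\tau\ge0$ for $\tau\le1$, we conclude that $\Phi_2(a)<\Phi_1(c)\le\Phi^{\rm inv}$. Also $\Phi_2(0)=0<\Phi^{\rm inv}$. The maximum in (5) is attained, so $\Phi_2^*<\Phi^{\rm inv}$.

*Part (iii).* Such a policy incurs regret $\theta^2(n-T_0)/2$ before date $n$. Apply Proposition 3 to the window $[1,\tau_1]$ and let $\delta\to0$. The lower limit in question is then at least
$$\sup_{p\in\mathcal P}\Big\{\Phi(p)+\frac12\int_{\tau_0}^1g_\tau(p)\,d\tau\Big\}.$$
Suppose that this supremum equals $\Phi^*$, and choose profiles $p^{(l)}$ with $\Phi(p^{(l)})\to\Phi^*$. Then $\int_{\tau_0}^1g_\tau(p^{(l)})\,d\tau\to0$. Because $g_\tau(p)\ge p(u)^2/V_\tau(u)$ for $u<\tau$, it follows that $p^{(l)}(u)\to0$ for every $u<1$.

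Pass to a subsequence with $p^{(l)}(1)\to c$. For $\tau>1$, use
$$g_\tau(p)\ge\frac{[p(1)-p(u)]^2}{V_\tau(1)-V_\tau(u)},$$
letting first $l\to\infty$ and then $u\uparrow1$. This gives $\liminf_lg_\tau(p^{(l)})\ge c(\tau-1)/\tau$. By Fatou's lemma,
$$2\Phi^*\le s^2\int_{\tau_0}^{\tau_1}\min(1,1/\tau)\,d\tau.\tag{18}$$

On the other hand, for $0<\delta<s^2$, take $a_1=\cdots=a_{k-1}=\delta/k$ and $a_k=s^2-\delta$. By (3) and (4),
$$g_\tau^-(a)\le\tau\delta^2+(s^2-\delta)\frac{(\tau-1)_+}\tau.$$
Letting $k\to\infty$ in Proposition 1 yields
$$2\Phi^*\ge s^2\int_{\tau_0}^{\tau_1}\min(1,1/\tau)\,d\tau+\int_{\tau_0}^{\tau_1}\Big[\delta\frac{(\tau-1)_+}\tau-\tau\delta^2\Big]d\tau.$$
Because $\tau_1>1$, the last integral is positive for small $\delta$. This contradicts (18). ∎
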